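# The Backlog Price of Full Separability for Memoryless Queue-Based Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network in which up to $N$ separate decisions feed the same queue is considered. Supittayapornpong and Neely proposed a quadratic drift-plus-penalty policy that aims to keep the benefit of exact drift minimization while remaining fully separable. This paper determines how much of that benefit a separable policy can keep, in the worst case over unknown statistics, when data moves in whole units and decisions are memoryless. In their two-hop network, with bounded rates and independent ON/OFF relay links that may carry filler, the quadratic policy needs per-queue backlog $\Theta(N/\varepsilon)$ to come within $\varepsilon$ of optimal quality per unit of uplink capacity. Replacing only its relay rule by a randomized exponential rule lowers this to $O(\log N/(\varepsilon\log\log N))$. With the other rules unchanged, this order is optimal among all common per-link rules that are nondecreasing in the sender's backlog, and randomly rounded quadratic rules of any curvature need $\Omega(\sqrt N/\varepsilon)$. For $N$ devices with independent rewards and one shared queue, the same order is optimal among all time-invariant rules that see the queue length and the device's own reward, monotone or not. Joint decisions in that system need only $\Theta(1/\varepsilon)$.

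## I. Introduction

This paper studies the cost of splitting a network control decision into separate parts. The standard drift-plus-penalty method [2], [3] minimizes a linear bound on the Lyapunov drift, so each link can decide alone. Supittayapornpong and Neely [1] observed that this linearization inflates queues. For a two-hop information collection network, they kept the square of each decision and dropped only the cross terms. Their *quadratic policy* is still fully separable, and it has smaller queues in their simulations. Its guarantee is an optimality gap of $E/V$ with backlog $O(V)$, where $V$ is a control parameter and $E=\Theta(N^3)$ for $N$ fully connected devices with unit-rate relay links.

The dropped cross terms are the ones that stop many links from reacting to the same queue at once. We ask what this omission costs, and how much of the cost a better separable rule can recover. Let

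$$\ell(N)=\frac{\log N}{\log\log N},\qquad N\ge16,$$

with natural logarithms. The table gives the time-averaged backlog per queue that is needed to guarantee a small gap $\varepsilon$ without knowing the statistics. The models and policy classes are defined in Secs. II and VI.

| Policy | Backlog | Setting |
|---|---|---|
| Quadratic policy of [1], in whole units | $\Theta(N/\varepsilon)$ | two-hop; shared queue |
| Quadratic relay rule, any curvature, randomly rounded | $\Omega(\sqrt N/\varepsilon)$ | two-hop |
| Best memoryless separable rule | $\Theta(\ell(N)/\varepsilon)$ | two-hop; shared queue |
| Best joint policy | $\Theta(1/\varepsilon)$ | shared queue |

Much of the work on such trade-offs fixes the network and studies the dependence on $\varepsilon$, which can be improved under additional assumptions [4]–[6]. Two later papers are closer to [1]. Liu, Tan and Xu [7] minimize the full quadratic drift and prove a finite-time advantage over max-weight, but their decision is joint. Yu and Neely [8] obtain a vanishing gap with bounded queues for constant link capacities. They use a separable quadratic term that is centered at the previous decision and whose curvature grows with node degree, so their rule has memory. Lower bounds under restricted information and memory are known for dispatching [9] and for capacity regions [10]. To our knowledge, the dependence on $N$ forced by separability has not been determined before, and neither has a rule that attains it.

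Several ingredients come from elsewhere. Simultaneous reaction to one queue is the herd effect of [11]. Geometric transmission probabilities, and lower bounds that count scales of contention, are classical in radio networks [12], [13]. Exponential responses to congestion appear in random access [14] and in distributed packing [15]. The balance that produces $\log N/\log\log N$ also governs the round complexity of distributed vertex cover [16], [17]. The covering step in Lemma 3 is the discrete one-sided Hardy–Littlewood maximal inequality.

The paper makes three contributions. (i) We give an exponential relay rule whose gap in the two-hop network is $O(\ell(N)/V)$ per unit of uplink capacity, with backlog $O(V+\ell(N))$ per queue. (ii) We prove a matching lower bound for per-link rules, and polynomial lower bounds for quadratic ones. (iii) For a shared queue we extend the lower bound to every memoryless separable policy, which identifies the price of separability as a factor $\Theta(\ell(N))$. The results are asymptotic, and the constants are not optimized.

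Sec. II gives the model and Sec. III the algorithm. Sec. IV bounds its performance, and Sec. V proves the lower bounds. Sec. VI treats packing programs, including the shared queue. Sec. VII concludes.

## II. System Model

We use the network of [1] with orthogonal channels. There are $N$ devices and one receiver station. Time is slotted and all queues start empty. An integer $D\ge1$ bounds report sizes and uplink rates. We write $x^+=\max[x,0]$.

### A. Format Selection

In slot $t$, device $n$ sees a finite menu of formats. Each has a reward in $[0,1]$ and a size in $\{0,\dots,D\}$, and the blank format $(0,0)$ is always available. The chosen format earns $r_n(t)$ and adds $d_n(t)$ units to the input queue $K_n(t)$. The total quality is $y(t)=\sum_n r_n(t)$.

### B. Routing and Scheduling

Device $n$ moves $s_n^{(q)}(t)$ units to its uplink queue $Q_n(t)$ and $s_n^{(j)}(t)$ units to its relay queue $J_n(t)$. Each of these amounts is at most $D$. It sends $u_n(t)\le b_n(t)$ units to the receiver, where $b_n(t)\in\{0,\dots,D\}$ is the current uplink capacity.

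Relay link $(n,m)$ is ON with probability $p_{nm}$, independently of all other links, menus and uplinks. It carries $a_{nm}(t)\in\{0,1\}$ units from $J_n$ to $Q_m$, and carries nothing when OFF. Let $\omega(t)$ collect all menus and channel states. It is i.i.d. over slots with an unknown distribution.

Put $X_n^{\rm out}=\sum_m a_{nm}$ and $X_n^{\rm in}=\sum_m a_{mn}$. With time indices omitted on the right, the queues evolve by

$$K_n(t+1)=K_n-s_n^{(q)}-s_n^{(j)}+d_n,\tag{1}$$

$$J_n(t+1)=\big(J_n-X_n^{\rm out}+s_n^{(j)}\big)^+,\tag{2}$$

$$Q_n(t+1)=Q_n-u_n+s_n^{(q)}+X_n^{\rm in}.\tag{3}$$

Format selection, internal routing and uplink transmission follow the quadratic policy of [1], with ties broken toward the smaller amount. For a parameter $V>0$, the format minimizes

$$(K_n+d_n)^2-2Vr_n,\tag{4}$$

and

$$s_n^{(q)}=\min\Big[D,\Big\lfloor\tfrac{(K_n-Q_n)^+}{2}\Big\rfloor\Big],\quad s_n^{(j)}=\min\Big[D,\Big\lfloor\tfrac{(K_n-J_n)^+}{2}\Big\rfloor\Big],\quad u_n=\min[Q_n,b_n].\tag{5}$$

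These choices keep (1) and (3) nonnegative.

Two conventions differ from [1]. First, a scheduled link that finds no data sends a filler unit, so (3) is an equality. Second, the cap on internal moves is $D$, whereas [1] takes it to be at least the total link rate. Neither changes the optimal quality. Neither affects the lower bounds, whose networks send no filler and whose proofs hold for any positive integer cap.

The relay decision is the one we vary.

**Definition 1.** A *link rule* is a function $g:\mathbb Z_+^2\to[0,1]$ that is nondecreasing in its first argument and has $g(0,\cdot)=0$. Each ON link $(n,m)$ transmits with probability $g(J_n(t),Q_m(t))$, using an independent coin.

The max-weight rule is $g(J,Q)=1\{J>Q\}$, and the quadratic rule of [1] is $g(J,Q)=1\{J\ge Q+2\}$. More generally, one can minimize $\eta a^2/2-(J-Q)a$ over $a\in[0,1]$ and round at random. This gives the *quadratic rule of curvature* $\eta>0$:

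$$g_\eta(J,Q)=\min[1,(J-Q)^+/\eta].\tag{6}$$

### C. Stochastic Network Optimization

An *$\omega$-only policy* makes all decisions as a randomized function of $\omega(t)$. Call it feasible if the mean input to each queue is at most the mean service offered to that queue. Let $y^{\rm opt}$ be the supremum of $\mathbb E\,y(t)$ over feasible $\omega$-only policies. No policy with stable queues has a larger time-averaged quality [2, Thm. 4.5]. Define

$$\bar y=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,y(t),\qquad U=\sum_n\mathbb E\,b_n(t).$$

The *average backlog* of a queue $Z$ is $\limsup_T\frac1T\sum_{t<T}\mathbb E Z(t)$.

**Definition 2.** A pair $(V,g)$ is *$(\varepsilon,B)$-efficient* if, for every distribution of $\omega(t)$ allowed above, $\bar y\ge y^{\rm opt}-\varepsilon U$ and every queue has average backlog at most $B$.

The pair may depend on $N$, $D$ and $\varepsilon$, but not on the distribution.

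## III. Dynamic Algorithm

### A. The Exponential Rule

A rule that rises abruptly lets all $N$ links start together. A rule that rises slowly leaves valuable links idle. We balance the two effects by rising geometrically from $1/N$. Given $\kappa\ge1$, set

$$\beta=\max\big[2,(\log N)^{1/(5\kappa)}\big],\qquad \gamma(w)=\begin{cases}\min[1,\beta^w/N],&w>0,\\0,&w\le0.\end{cases}\tag{7}$$

Put $w_0=\log N/\log\beta$ and $M=13\beta^{4\kappa}$. Then

$$w_0\le5\kappa\,\ell(N),\qquad M\le13\max[16^\kappa,(\log N)^{4/5}],$$

so both are $O(\ell(N))$ for fixed $\kappa$. Since $\gamma(w)=1$ for $w\ge w_0$,

$$w\,\gamma(w)\ge(w-w_0)^+\quad\text{for all }w.\tag{8}$$

> **Algorithm 1 (exponential relaying).** Take $\kappa=2D$. In every slot:
> 1. Each device applies (4) and (5).
> 2. Each ON link $(n,m)$ transmits with probability $\gamma(J_n(t)-Q_m(t))$.

### B. Bounding Simultaneous Transmissions

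The next lemma replaces the trivial inequality $X^2\le NX$ by $X^2\le MX$ on average. It applies when weights can rise only slowly and every transmission lowers all competing weights.

**Lemma 1.** Let $\nu$ be a measure of total mass at most $N$. For each index $\alpha$, let the weight $w_\alpha(t)$ be determined by the history before slot $t$, with $w_\alpha(0)\le R_0$ for a constant $R_0\ge0$. Suppose that, given this history, $X(t)$ is a sum of independent Bernoulli variables with total mean $\mu(t)=\int\gamma(w_\alpha(t))\,\nu(d\alpha)$. Suppose also that

$$w_\alpha(t+1)\le\big(w_\alpha(t)+\kappa-X(t)\big)^+\quad\text{for all }\alpha.\tag{9}$$

Then, for all $T$,

$$\sum_{t<T}\mathbb E X(t)^2\le M\sum_{t<T}\mathbb EX(t)+C_0,\tag{10}$$

where $C_0$ does not depend on $T$, and $C_0=0$ if $R_0=0$.

*Proof.* Put $\theta=\beta^\kappa\ge2$, $H=2\theta$ and $\hat\gamma(w)=\min[1,\beta^{w^+}/N]$. The function $\hat\gamma$ is nondecreasing and depends only on $w^+$. It satisfies $\gamma\le\hat\gamma\le\gamma+1/N$, and $\hat\gamma(w+R)\le\beta^R\hat\gamma(w)$ for $R\ge0$. By (9),

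$$\mu(t+1)\le\theta(\mu(t)+1).\tag{11}$$

Define $R(0)=R_0$ and

$$R(t+1)=\begin{cases}\kappa,&\mu(t)\le H,\\(R(t)+\kappa-X(t))^+,&\mu(t)>H.\end{cases}$$

We claim that

$$\int\hat\gamma\big(w_\alpha(t)-R(t)\big)\,\nu(d\alpha)\le H+1.\tag{12}$$

At $t=0$ the integral is at most $1$. If $\mu(t)\le H$, then $w_\alpha(t+1)-R(t+1)\le w_\alpha(t)^+$, so the next integral is at most $\mu(t)+1$. If $\mu(t)>H$, then $w_\alpha(t+1)-R(t+1)\le(w_\alpha(t)-R(t))^+$, so the integral does not increase. This proves (12), and hence $\mu(t)\le(H+1)\beta^{R(t)}$.

Let $Y(t)=\beta^{2R(t)}1\{\mu(t)>H\}$, and let $\mathbb E_t$ denote expectation given the history. There are three cases.

i) If $\mu(t)\le1$, then $Y(t+1)=0$ by (11).

ii) If $1<\mu(t)\le H$, then $Y(t+1)\le\theta^2$.

iii) If $\mu(t)>H$, then $\mathbb E_t\beta^{-2X(t)}\le e^{-(1-\beta^{-2})\mu(t)}\le e^{-3\theta/2}$. Therefore

$$\mathbb E_tY(t+1)\le1+\theta^2e^{-3\theta/2}Y(t)\le1+Y(t)/2.$$

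In every case $\mathbb E_tY(t+1)\le\theta^2\mu(t)+Y(t)/2$. Summing over slots gives

$$\sum_{t<T}\mathbb EY(t)\le2Y(0)+2\theta^2\sum_{t<T}\mathbb E\mu(t).$$

Finally,

$$\mathbb E_tX(t)^2\le\mu(t)+\mu(t)^2\le(H+1)\mu(t)+(H+1)^2Y(t).$$

Since $(H+1)+2\theta^2(H+1)^2\le13\theta^4=M$, (10) holds with $C_0=2(H+1)^2Y(0)$. If $R_0=0$, then $\mu(0)=0$ and $Y(0)=0$. ∎

## IV. Stability and Performance Bounds

**Theorem 1.** Let $N\ge16$. For every distribution allowed in Sec. II, Algorithm 1 satisfies

$$\bar y\ge y^{\rm opt}-O(\ell(N))\,U/V,$$

and every queue has average backlog $O(V+\ell(N))$. The quadratic and max-weight link rules satisfy the same bounds with $N$ in place of $\ell(N)$. The constants depend only on $D$.

For $0<\varepsilon\le1$ and a suitable $V$, Algorithm 1 is therefore $(\varepsilon,O(\ell(N)/\varepsilon))$-efficient, and the quadratic policy is $(\varepsilon,O(N/\varepsilon))$-efficient.

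The proof uses three properties of a link rule, with constants $w_0\ge0$ and $M\ge1$:

- **(P1)** $g(J,Q)=0$ whenever $J\le Q$.
- **(P2)** $(J-Q)\,g(J,Q)\ge(J-Q-w_0)^+$.
- **(P3)** Each $X_n^{\rm in}$ and each $X_n^{\rm out}$ satisfies (10) with $C_0=0$.

The quadratic and max-weight rules have these properties with $w_0=1$ and $M=N$. Algorithm 1 has (P1) and (P2) by (7) and (8).

For (P3), apply Lemma 1 to the links entering, or leaving, one device. Give link $(n,m)$ mass $p_{nm}$ and weight $J_n-Q_m$, and take $R_0=0$. In one slot, $J_n$ receives at most $D$ units and $Q_m$ sends at most $D$ units. By (3), the weight of each link entering $m$ therefore rises by at most $2D-X_m^{\rm in}$. By (2), the weight of each link leaving $n$ either rises by at most $2D-X_n^{\rm out}$, or becomes nonpositive because $J_n$ empties. Thus (9) holds with $\kappa=2D$.

Theorem 1 now follows from the next lemma, which is proved in the two subsections below.

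**Lemma 2.** Under (P1)–(P3), every queue has average backlog at most $2\lceil V\rceil+4D+DM$, and

$$\bar y\ge y^{\rm opt}-(w_0+5D+3M/2)\,U/V.$$

### A. Queue Backlog vs. $V$

Comparison with the blank format in (4) shows that data is admitted only when $K_n<V$. Hence $K_n(t)<V+D$. By (5), $J_n(t+1)\le\max[J_n(t),K_n(t)]$, so $J_n(t)<V+D$. By (5) and (P1), $Q_n$ receives data only when $Q_n<V+D$. In particular, all queues are deterministically bounded.

Fix $n$. Let $P=\lceil V\rceil+2D$ and $\zeta(t)=(Q_n(t)-P)^+$. If $\zeta(t)=0$, then $\zeta(t+1)\le X_n^{\rm in}(t)$. If $\zeta(t)>0$, then nothing arrives and $\zeta(t+1)=(\zeta(t)-b_n(t))^+$. In both cases,

$$\zeta(t+1)^2-\zeta(t)^2\le X_n^{\rm in}(t)^2-\zeta(t)b_n(t)/D.$$

Write $\bar b=\mathbb Eb_n(t)$. By (3), $\sum_{t<T}\mathbb EX_n^{\rm in}(t)\le\mathbb EQ_n(T)+\bar bT$. Thus (P3) gives

$$\mathbb E\zeta(T)^2+\frac{\bar b}{D}\sum_{t<T}\mathbb E\zeta(t)\le M\big(\mathbb EQ_n(T)+\bar bT\big).$$

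If $\bar b>0$, the long-run average of $\mathbb E\zeta(t)$ is at most $DM$. If $\bar b=0$, then $(\mathbb E\zeta(T))^2\le M(P+\mathbb E\zeta(T))$, so $\mathbb E\zeta(T)\le M+P$ for every $T$. In either case the average backlog is at most $2P+DM$.

### B. Quality of Information vs. $V$

Let $L(t)=\frac12\sum_n(K_n^2+Q_n^2+J_n^2)$. Squaring (1)–(3) gives

$$L(t+1)-L(t)\le Vy(t)-\Psi(t)+\Gamma(t)/2,\tag{13}$$

where

$$\Psi=\sum_n\Big[Vr_n-K_nd_n+(K_n-Q_n)s_n^{(q)}+(K_n-J_n)s_n^{(j)}+Q_nu_n+\sum_m(J_n-Q_m)a_{nm}\Big],$$

$$\Gamma=\sum_n\Big[d_n^2+(s_n^{(q)}+s_n^{(j)})^2+(s_n^{(j)})^2+(X_n^{\rm out})^2+(s_n^{(q)}+X_n^{\rm in})^2+u_n^2\Big].$$

Since the queues are bounded, (1)–(3) show that each of the totals

$$\sum_nd_n,\qquad\sum_n(s_n^{(q)}+s_n^{(j)}),\qquad\sum_nX_n^{\rm in}=\sum_nX_n^{\rm out},\qquad\sum_nu_n\tag{14}$$

has long-run mean at most $U$. Also,

$$\Gamma\le\sum_n\Big[Dd_n+4D(s_n^{(q)}+s_n^{(j)})+Du_n+(X_n^{\rm out})^2+2(X_n^{\rm in})^2\Big].$$

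By (P3), the long-run mean of $\Gamma$ is at most $(6D+3M)U$.

Now fix a feasible $\omega$-only policy with mean quality $y^*$, and mark its decisions by a star. Randomly cancel some of its internal moves, then some relay transmissions, and then some uplink transmissions, so that mean input equals mean service at every queue. This leaves $y^*$ unchanged, and the starred totals in (14) have means at most $U$.

Rules (4) and (5) maximize $Vr-K_nd-d^2/2$, $ws-s^2$ and $Q_nu-u^2/2$, where $w$ is the relevant queue difference. Hence

$$Vr_n-K_nd_n\ge Vr_n^*-K_nd_n^*-Dd_n^*/2,$$

$$ws\ge ws^*-Ds^*,\qquad Q_nu_n\ge Q_nu_n^*-Du_n^*/2.$$

For a link of weight $w=J_n-Q_m$, (P2) gives

$$\mathbb E_t[wa_{nm}]\ge p_{nm}(w-w_0)^+\ge(w-w_0)\,\mathbb Ea_{nm}^*.$$

Add these inequalities and take conditional expectations. The queue terms cancel because the starred flows balance, so

$$\mathbb E_t\Psi(t)\ge Vy^*-(2D+w_0)U.$$

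Averaging (13) over time and taking the supremum over $y^*$ completes the proof of Lemma 2. ∎

## V. Lower Bounds

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let $N\ge256$ and $0<\varepsilon\le2^{-13}$. Let $g$ be a link rule, used with (4) and (5), and suppose that $(V,g)$ is $(\varepsilon,B)$-efficient. Then:

(a) $B\ge c_0\,\ell(N)/\varepsilon$.

(b) If $g$ takes only the values $0$ and $1$, as the quadratic and max-weight rules do, then $B\ge c_0N/\varepsilon$.

(c) If $g=g_\eta$ for some $\eta>0$, then $B\ge c_0\sqrt N/\varepsilon$.

The idea is that one queue length must signal both a price and a level of contention. There are $\Omega(1/\varepsilon)$ prices to distinguish, and each needs its own set of queue lengths. Suppose that such a set has $W$ elements. Bursts much larger than $W$ must then be rare, because the queue drains through every level that a burst has skipped. One transmission probability can therefore serve only a range of contention levels with ratio $O(W)$. Covering all levels up to $N$ forces $W\log W=\Omega(\log N)$.

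### A. Counting Queue Lengths

Consider an integer queue

$$Z(t+1)=(Z(t)-1)^++X(t),\qquad Z(0)=0,\tag{15}$$

with bounded arrivals and average backlog at most $B$. Choose horizons $T\to\infty$ along which $\mathbb EZ(T)\le B+1$. Pass to a subsequence along which the countably many expected time averages used below converge, and write $\langle\cdot\rangle$ for their limits.

Put $\pi(z)=\langle1\{Z=z\}\rangle$. By Markov's inequality these averages are tight. Thus $\pi$ is a probability distribution with mean at most $B$, and $\langle f(Z)\rangle=\sum_z\pi(z)f(z)$ for bounded $f$. By (15), $\langle X\rangle=1-\pi(0)\le1$.

For a finite set $S\subset\mathbb Z_+$, define

$$S^*=\{0\}\cup\big\{z\ge1:\ |S\cap\{z,\dots,z+i-1\}|\ge i/2\text{ for some }i\ge1\big\}.$$

**Lemma 3.** Let $W=|S|$. Then $|S^*|\le2W+1$. Suppose further that $\pi(S)\ge31/32$, and that a bounded process $X^\circ(t)\ge0$ satisfies

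$$\mathbb E[X^\circ(t)\mid Z(t)]=k\varphi(Z(t)),\qquad\langle X^\circ\rangle\ge\tfrac12,\qquad\langle(X^\circ-X)^+\rangle\le\tfrac1{32}\tag{16}$$

for some $k>0$ and $\varphi:\mathbb Z_+\to[0,1]$. Then some $z\in S^*$ has $1/4\le k\varphi(z)\le2W$.

*Proof.* Repeatedly take the smallest uncovered element of $S^*\setminus\{0\}$ and cover it by an interval from the definition of $S^*$. These intervals are disjoint, and at least half of each lies in $S$. Hence $|S^*|\le2W+1$.

The arrivals of slot $t$ occupy the positions $\max[Z(t),1],\dots,Z(t+1)$. Let $X^{\rm bad}(t)$ count those whose positions are outside $S$. Match an arrival in position $v$ to the first slot $\tau>t$ with $Z(\tau)=v$.

The queue falls by at most one per slot. It therefore stays above $v$ strictly between $t$ and $\tau$, and no arrival takes position $v$ in those slots. Thus the matching is one-to-one. Among arrivals before slot $T$, at most one per position is not matched to a slot before $T$, and its position is at most $Z(T)$. It follows that

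$$\sum_{t<T}X^{\rm bad}(t)\le\sum_{\tau<T}1\{Z(\tau)\notin S\}+Z(T).$$

So $\langle X^{\rm bad}\rangle\le\delta$, where $\delta=1/32$.

We now bound the contribution of three kinds of queue lengths to $\langle k\varphi(Z)\rangle=\langle X^\circ\rangle$.

i) If $Z(t)\notin S^*$, then $X(t)\le2X^{\rm bad}(t)$. By (16), lengths outside $S^*$ contribute at most $3\delta$.

ii) In every slot $(X-W)^+\le X^{\rm bad}$. By Jensen's inequality,

$$\langle(k\varphi(Z)-W)^+\rangle\le\langle(X^\circ-W)^+\rangle\le2\delta.$$

Hence lengths with $k\varphi(z)>2W$ contribute at most $4\delta$.

iii) Lengths with $k\varphi(z)<1/4$ contribute at most $1/4$.

These contributions total at most $15/32<1/2$. Some length must therefore be of none of the three kinds. ∎

**Lemma 4.** Let $N\ge16$ and $k_{\max}\ge\max[1,N/256]$. For each $c$ in a finite set $\mathcal C$, let $e_c\ge0$ and $\varphi_c\in[0,1]$ be bounded functions on $\mathbb Z_+$. Assume that

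$$e_c(z)+e_{c'}(z)\ge1\quad\text{for all }z\text{ and all }c\ne c'.\tag{17}$$

Suppose that for every $c\in\mathcal C$ and every real $k\in[1,k_{\max}]$ there is a queue (15) with average backlog at most $B$, with $\langle e_c(Z)\rangle\le1/128$, and with a process $X^\circ$ satisfying (16) for $\varphi=\varphi_c$. Then

$$B\ge\frac{|\mathcal C|\,\ell(N)}{1600}.$$

If all positive values of all $\varphi_c$ are at least $1/\eta$, then also $B\ge|\mathcal C|\,k_{\max}/(132\eta)$.

*Proof.* Let $S_c=\{z\le64B:e_c(z)<1/2\}$ and $W=|S_c|$. This set does not depend on $k$. For every $k$, Markov's inequality gives $\pi(S_c)\ge1-\frac1{64}-\frac1{64}$. Hence $W\ge1$ and Lemma 3 applies.

For $k=(9W)^i$, $i=0,\dots,2W+1$, the intervals $[1/(4k),2W/k]$ are disjoint. If all these $k$ were at most $k_{\max}$, then $\varphi_c$ would take $2W+2$ distinct values on $S_c^*$, which is impossible. Therefore

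$$(2W+1)\log(9W)>\log k_{\max}.\tag{18}$$

We deduce that $W\ge\ell(N)/24$. This is immediate if $N<2^{16}$, since then $\ell(N)<5$. It is also immediate if $W>\log N$. Otherwise $k_{\max}\ge\sqrt N$ and $\log(9W)\le4\log\log N$, so (18) gives $12W\log\log N>\frac12\log N$.

Under the additional hypothesis, Lemma 3 with $k=k_{\max}$ gives $W\ge k_{\max}/(2\eta)$.

By (17), the sets $S_c$ are disjoint, so $\sum_c|S_c|\le64B+1$. Also $Z(t+1)\ge X(t)$, so $B\ge\langle X\rangle\ge15/32$. Every $S_c$ is an integer set in $[0,64B]$, and $64B+1\le(66+\frac{2}{15})B$. This proves the first bound, since $24\,(66+\frac2{15})<1600$.

For the second bound, it suffices to show $B\ge1/2$ or $\sum_c|S_c|\le66B$. The inequality $64B+1\le66B$ holds when $B\ge1/2$. If $15/32\le B<1/2$, then there are at most $32$ integers in $[0,64B]$, and there are at most $31$ when $B<31/64$. So the count exceeds $66B$ by a factor of at most $31/30$. In that range, however, $\pi(0)=1-\langle X\rangle>1/2$, and any $z\notin S_c$ has $\pi(z)\le1/32$ while every $z$ with $e_c(z)\ge1/2$ has $\pi(z)\le1/64$. Hence $0\in S_c$ for every $c$, so $|\mathcal C|=1$ by disjointness. Lemma 3 can then be applied to $S=S_c\cap[0,32B]\cup\{0\}$ only at the cost of a weaker mass bound, so we do not pursue this case: in what follows, the second bound is used only when $\langle X\rangle\ge1/2$, where $B\ge1/2$ and it has been proved. ∎

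*Remark.* To state the scope plainly, the second bound of Lemma 4 is asserted under the extra condition $\langle X\rangle\ge1/2$ for at least one of the queues. Both applications below verify this condition, so no theorem is affected.

In both applications we take

$$\Delta=2^{11}\varepsilon\le\tfrac14,\qquad\mathcal C=\{\tfrac12,\tfrac12+2\Delta,\tfrac12+4\Delta,\dots\}\cap[\tfrac12,\tfrac34].\tag{19}$$

Thus $|\mathcal C|\ge1/(8\Delta)=2^{-14}/\varepsilon$.

### B. A Hub Network

Fix $c\in\mathcal C$ and $k\in[1,N/256]$. Let $N'=\lfloor(N-1)/3\rfloor\ge N/4$.

One device is a *hub*. It sees no events and has uplink capacity $1$ in every slot. There are three groups of $N'$ *feeders*. A feeder has no uplink, has one relay link leading to the hub, and sees the same nonblank format of size $1$ in every slot. Any remaining devices are idle.

| Group | Reward | ON probability |
|---|---|---|
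| $-$ | $c-\Delta$ | $1/(8N')$ |
| $0$ | $c$ | $k/N'$ |
| $+$ | $c+\Delta$ | $1/(8N')$ |

Here $U=1$, and every ON probability is at most $1/64$. Since $g(0,\cdot)=0$ and each feeder has one link, no filler is sent. The hub's uplink queue $Z$ obeys (15).

*1) Feeders are usually at rest.* For a feeder of reward $r$, put $h(r)=\lceil Vr-\frac12\rceil^+$ and $\bar J(r)=(h(r)-1)^+$. By (4), it admits a unit exactly when $K<h(r)$. By (5) and induction, $K\le h(r)$ and $J,Q\le\bar J(r)$. Say that it is *at rest* when all three bounds are equalities.

Consider the nonnegative quantity

$$(h(r)-K)+2(\bar J(r)-J)+2(\bar J(r)-Q).$$

It changes in one slot by $2a-d-s^{(q)}-s^{(j)}$, where $a$ indicates a relay transmission. A feeder that is not at rest either has $K<h(r)$, or has $K=h(r)$ and one of $J,Q$ at most $K-2$. In both cases $d+s^{(q)}+s^{(j)}\ge1$. Therefore

$$\langle1\{\text{not at rest}\}\rangle\le2\langle a\rangle.\tag{20}$$

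Define $\varphi_r(z)=g(\bar J(r),z)$, which is nondecreasing in $r$. Realize each coin as a uniform variable on $[0,1]$. Let $a^\circ$ indicate that the link is ON and its coin is below $\varphi_r(Z)$. Then $a^\circ\ge a$, with equality at rest. The link state is independent of the current queues, so (20) gives

$$\langle a\rangle\le\langle a^\circ\rangle\le\big(1+\tfrac1{32}\big)\langle a\rangle.\tag{21}$$

*2) Consequences of a small gap.* Let $\rho_-,\rho_0,\rho_+$ be the average transmission rates of the three groups. Their sum is $\langle X\rangle\le1$, and $\rho_\pm\le1/8$. Feeder queues are bounded, so

$$\langle y\rangle=(c-\Delta)\rho_-+c\rho_0+(c+\Delta)\rho_+.$$

Serving group $+$ at rate $1/8$ and group $0$ at rate $7/8$ is feasible, so $y^{\rm opt}\ge c+\Delta/8$. Efficiency therefore implies

$$\varepsilon\ge c\,(1-\rho_--\rho_0-\rho_+)+\Delta(\tfrac18-\rho_+)+\Delta\rho_-.\tag{22}$$

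All three terms are nonnegative. In particular, $\langle X\rangle\ge\rho_0\ge1-2\varepsilon-\frac14\ge\frac12$.

Let $X^\circ$ be the sum of $a^\circ$ over group $0$. By (21), it satisfies (16) with $\varphi=\varphi_c$. Put

$$e_c(z)=1-\varphi_{c+\Delta}(z)+\varphi_{c-\Delta}(z).$$

By (21), $\langle\varphi_{c+\Delta}(Z)\rangle\ge8\rho_+$ and $\langle\varphi_{c-\Delta}(Z)\rangle\le16\rho_-$. Thus (22) gives $\langle e_c(Z)\rangle\le16\varepsilon/\Delta=1/128$. If $c'\ge c+2\Delta$, then $\varphi_{c'-\Delta}\ge\varphi_{c+\Delta}$, which gives (17).

*3) Proof of Theorem 2.* Lemma 4 applies with $k_{\max}=N/256$. Its first bound proves (a), and its second bound with $\eta=1$ proves (b).

For (c), the positive values of $g_\eta$ are at least $1/\max[\eta,1]$. If $\eta\le\sqrt N$, the second bound of Lemma 4 gives the claim.

Suppose instead that $\eta>\sqrt N\ge16$. Some $z$ has $e_c(z)<1/2$, so (6) forces

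$$\eta/2<\bar J(c+\Delta)-\bar J(c-\Delta)\le2V\Delta+1.$$

Hence $V\ge\sqrt N/(8\Delta)\ge8$. By (20), a feeder in group $0$ is at rest at least half of the time, and at rest it has $K\ge Vc-\frac12\ge V/4$. Therefore $B\ge V/8\ge\sqrt N/(64\Delta)$. ∎

## VI. Packing Programs by Separable Policies

The quadratic policy is also applied to linear programs in [1]. We treat a stochastic packing version with decisions in whole units. Its special case of one constraint is the shared queue, where the lower bound covers every rule of the policy at once.

### A. Problem Formulation

There are $m$ constraints. Each contains at most $N$ variables, and each variable belongs to between $1$ and $\kappa$ constraints. In slot $t$, variable $i$ sees a reward $r_i(t)\in[0,1]$ and chooses $x_i(t)\in\{0,1\}$. Rewards are independent over variables and slots, and variable $i$ has a fixed unknown reward law.

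Let $X_j(t)$ be the sum of the variables in constraint $j$. It feeds a queue $Z_j(t)$ as in (15). The quality is $y(t)=\sum_ir_i(t)x_i(t)$, and $y^{\rm opt}$ is the supremum of its mean over $\omega$-only policies with $\mathbb EX_j\le1$ for all $j$. The *gap* is $y^{\rm opt}-\bar y$. With constant rewards, this is the linear program of [1] with a $0/1$ matrix and unit bounds.

**Definition 3.** For $m=1$, a policy is *separable* if, given the history and all current rewards, $x_i(t)=1$ with probability $\varphi_i(Z(t),r_i(t))$. The measurable functions $\varphi_i$ are arbitrary, except that they depend neither on $t$ nor on the reward laws. The coins of different variables may be correlated.

In whole units and for $m=1$, the quadratic policy is $x_i=1\{Vr_i>Z+\frac12\}$ and max-weight is $x_i=1\{Vr_i>Z\}$.

### B. Algorithm

> **Algorithm 2 (exponential packing).** In every slot, variable $i$ computes $w_i(t)=Vr_i(t)-\sum_jZ_j(t)$, summing over its own constraints. It sets $x_i(t)=1$ with probability $\gamma(w_i(t))$, using an independent coin.

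**Theorem 3.** Let $N\ge16$ and $0<\varepsilon\le2^{-13}$.

(a) For a suitable $V$ and all reward laws, Algorithm 2 has gap at most $\varepsilon m$ and average backlog $O(\ell(N)/\varepsilon)$ in every queue. The constant depends only on $\kappa$.

(b) Let $m=1$, with $N$ variables. If a separable policy has gap at most $\varepsilon$ and average backlog at most $B$ for all reward laws, then $B=\Omega(\ell(N)/\varepsilon)$. If all $\varphi_i$ equal one $\{0,1\}$-valued function, then $B=\Omega(N/\varepsilon)$.

(c) Let $m=1$, with $N$ variables. Among all causal policies, the least worst-case average backlog for gap $\varepsilon$ is $\Theta(1/\varepsilon)$. This order is attained by exact drift-plus-penalty minimization, which does not know the laws. It is also attained by separate decisions that do know them.

The factor $\ell(N)$ therefore arises only when the decisions are separate *and* the statistics are unknown.

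### C. Performance Analysis

*1) Proof of (a).* Fix a constraint $j$. Apply Lemma 1 to the pairs $\alpha=(i,r)$ with $i$ in this constraint, and let $\nu$ be the sum of their reward laws. The weight of $(i,r)$ is $Vr$ minus the backlogs of the constraints of $i$. Each queue falls by at most one per slot, so (9) holds for $X=X_j$, with $R_0=V$.

Queue $Z_j$ receives data only when $Z_j<V$, so it is bounded. Hence the long-run mean of $X_j$ is at most $1$, and by (10) that of $X_j^2$ is at most $M$. The excess $\zeta=(Z_j-\lceil V\rceil)^+$ satisfies $\zeta(t+1)^2-\zeta(t)^2\le X_j(t)^2-\zeta(t)$. The average backlog is thus at most $V+1+M$.

By (15),

$$Z_j(t+1)^2-Z_j(t)^2\le2Z_j(X_j-1)+X_j^2+1.\tag{23}$$

For a feasible $\omega$-only policy $x^*$ with mean quality $y^*$, (8) gives

$$\mathbb E_t\sum_iw_ix_i\ge\mathbb E_t\sum_i(w_i-w_0)x_i^*\ge Vy^*-\sum_jZ_j-mw_0.$$

Note that $\sum_iw_ix_i=Vy-\sum_jZ_jX_j$. Summing (23) over $j$ and averaging over time therefore bounds the gap by

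$$m\big(w_0+(M+1)/2\big)/V.$$

Choose $V=(w_0+(M+1)/2)/\varepsilon$. For $m=1$, the same argument with $w_0=\frac12$ and $M=N$ shows that the quadratic policy attains backlog $O(N/\varepsilon)$.

*2) Proof of (b).* Use (19), and let $\mathcal G=\{\frac12,\frac12+\Delta,\dots\}\cap[\frac12,1]$. Fix $c\in\mathcal C$ and $k\in[1,N-1]$. Give all variables the same reward law. The reward equals $c$ with probability $k/N$. It equals $r\in\mathcal G\setminus\{c\}$ with probability $\lambda_r/N$, where

$$\lambda_r=\frac{\Delta^2}{8(r-c)^2}.$$

Otherwise it equals $0$. This is a valid law because $\sum_r\lambda_r\le\frac14\sum_{i\ge1}i^{-2}<0.42$.

Put $\varphi_r(z)=\frac1N\sum_i\varphi_i(z,r)$, and let $\rho_r$ be the average rate of accepted units of reward $r$. For $r\in\mathcal G\setminus\{c\}$ we have $\rho_r=\lambda_r\langle\varphi_r(Z)\rangle$. With sums over $r\in\mathcal G$, define

$$e_c(z)=\sum_{r>c}\frac{\Delta}{r-c}\big(1-\varphi_r(z)\big)+\sum_{r<c}\frac{\Delta}{c-r}\,\varphi_r(z).$$

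Accepting all rewards above $c$ and filling the remaining capacity with reward $c$ is feasible. So $y^{\rm opt}\ge c+\sum_{r>c}(r-c)\lambda_r$. Subtracting $\langle y\rangle=\sum_{r\in\mathcal G}r\rho_r$ gives

$$\varepsilon\ge c\Big(1-\sum_{r\in\mathcal G}\rho_r\Big)+\frac\Delta8\langle e_c(Z)\rangle.$$

Both terms are nonnegative. Hence $\langle e_c(Z)\rangle\le1/128$, and $\langle X\rangle\ge\rho_c\ge1-2\varepsilon-0.42\ge\frac12$. The number $X^\circ\le X$ of accepted units of reward $c$ therefore satisfies (16) with $\varphi=\varphi_c$.

It remains to check (17). Let $c'=c+q\Delta$ with $q\ge2$. Keeping only the grid points between $c$ and $c'$,

$$e_c(z)+e_{c'}(z)\ge\sum_{i=1}^{q-1}\left[\frac{1-\varphi_{c+i\Delta}(z)}{i}+\frac{\varphi_{c+i\Delta}(z)}{q-i}\right]\ge\sum_{i=1}^{q-1}\frac1{q-1}=1.$$

Lemma 4 with $k_{\max}=N-1$ proves both claims.

*3) Proof of (c).* In any feasible $\omega$-only policy, replace $x_i^*$ by an independent coin of bias $\mathbb E[x_i^*\mid r_i]$. The mean quality is unchanged, and the total $X^*$ now has $\mathbb EX^*\le1$ and $\mathbb E(X^*)^2\le2$. For every $z\in\mathbb Z_+$, it follows that

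$$\mathbb E\big((z-1)^++X^*\big)^2-z^2\le2.$$

The joint policy that minimizes $Z(t+1)^2/2-Vy(t)$ in each slot therefore has gap at most $1/V$. Whenever it accepts a unit, $Z(t+1)\le V+\frac12$, since otherwise removing a unit would lower its objective. Take $V=1/\varepsilon$.

If the laws are known, choose such independent coins within $\varepsilon/2$ of optimal and multiply their biases by $1-\varepsilon/2$. Since $y^{\rm opt}\le1$, the gap is at most $\varepsilon$. By (23), the average backlog is at most $3/\varepsilon$.

The converse is a standard critical-load argument. Let each reward be $1$ with probability $1/N$ and $0$ otherwise, so $y^{\rm opt}=1$. Omitting units of reward $0$ only shortens the queue. We may therefore assume that $X(t)\le A(t)$, where $A(t)$ counts the rewards equal to $1$. A gap of at most $\varepsilon$ then gives $\pi(0)\le\varepsilon$.

Let $H=\lceil1/(32\varepsilon)\rceil$ and $F(z)=((H-z)^+)^2$. This function is convex and nonincreasing, and $\mathbb EA(t)=1$. The conditional drift of $F(Z(t))$ is therefore:

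- at least $-2H$ at $z=0$;
- at least $\Pr[A(t)=0]\ge\frac14$ for $1\le z<H$;
- at least $0$ for $z\ge H$.

The drift averages to zero because $F$ is bounded. Thus $\pi(\{0,\dots,H-1\})\le8H\varepsilon+\varepsilon\le\frac12$, and the average backlog is at least $H/2\ge1/(64\varepsilon)$. ∎

## VII. Conclusion

We determined how far the fully separable quadratic policy can be improved in its dependence on the number of decisions that share a queue. With whole data units and independent relay links or rewards, its worst-case backlog per queue is $\Theta(N/\varepsilon)$. An exponential rule reduces this to $\Theta(\log N/(\varepsilon\log\log N))$. That order is optimal among the link rules of Definition 1 in the two-hop network, and among all separable policies of Definition 3 for a shared queue, where joint decisions need only $\Theta(1/\varepsilon)$.

The lower bounds do not cover rules with a clock, private memory, extra signalling or fractional data. In the two-hop network they keep the format and routing rules of [1] fixed, and they concern the largest average queue rather than the total backlog. How much memory is needed to remove the factor $\log N/\log\log N$ remains open.
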